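\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CW}{\mathcal W}
\newcommand{\bbS}{\mathbb S}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Frame Threshold for the Robust Identification of Entangled Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessians of a smooth neural network give access to an approximation $\hat\CW$ of the space $\CW=\operatorname{span}\{w_1\otimes w_1,\dots,w_m\otimes w_m\}$ generated by its entangled weights. Fornasier, Klock, and Rauchensteiner search for the weights by maximizing the spectral norm on the Frobenius sphere of $\hat\CW$. We ask how large the upper frame constant $C_F$ of the weights may be before this program can fail. The best known global guarantee requires $C_F\le 61/60$. We show that the answer is exactly $3/2$. Below this value the only local maximizers in $\CW$ are the matrices $\pm w_i\otimes w_i$, while at this value $\CW$ need not even determine the weights. We also find the optimal orders of stability. If $\hat\CW$ is at distance $\delta$ from $\CW$, then a local maximizer either has spectral norm $O(\delta)$ or yields a weight with error $O(\delta/\sqrt{3-2C_F})$, with constants independent of all dimensions. Throughout the range $C_F<3/2$, the projected gradient ascent of those authors, run on $\CW$ with any step size, converges to a weight from almost every starting point. A corresponding statement holds for $\hat\CW$. Finally, we pass the threshold under an incoherence assumption, which covers wide networks with two orthonormal layers.
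\end{abstract}

\tableofcontents

\section{Introduction}

A neural network is specified by finitely many parameters, and one would like to read them off from its input-output map by a procedure whose success can be explained. For smooth activation functions a constructive route goes through differentiation. The Hessians of a shallow network lie in the span of the tensor squares of its weights \cite{FVD18}. For deeper networks they concentrate around a similar space, in which the weights of different layers are entangled \cite{FKR19,FFKR21}. In both cases one is left with the task of finding rank-$1$ matrices in a subspace that is only approximately known.

With two hidden layers the entangled weights are always linearly dependent, so they cannot be made orthonormal by a change of variables. In \cite{FKR19} orthogonality is therefore replaced by a single frame inequality. The analysis given there, and its refinement in \cite{KKP21}, treat the frame as a small perturbation of an orthonormal system. They do not indicate how much redundancy the method really tolerates.

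In this paper we determine the exact limit. The nonconvex program of \cite{FKR19} is free of false maximizers up to the very frame constant at which the weights cease to be identifiable from their matrix space. In the worst case over frames with a given constant, no other method can therefore do better. The same is true of its accuracy under perturbations, up to an absolute factor.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $u\otimes z=uz^T$, and $u\odot z=(uz^T+zu^T)/2$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix or operator. Symmetric $d\times d$ matrices carry the Frobenius inner product, with norm $\|\cdot\|_F$ and unit sphere $\bbS$. Their eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $u_1,\dots,u_d$. All constants hidden in $O(\cdot)$ are absolute.

Throughout, $w_1,\dots,w_m\in\R^d$ are unit vectors, $m\ge2$, and
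\[
W_i=w_i\otimes w_i,\qquad \CW=\operatorname{span}\{W_i:i\in[m]\},\qquad C_F=\max_{\|u\|=1}\sum_{i=1}^m\ip{u}{w_i}^2 .
\]
We put $\nu=C_F-1$ and $\omega=3-2C_F$. No lower frame bound is needed. The space $\hat\CW$ is any subspace of symmetric matrices, $P$ and $\hat P$ are the orthogonal projections onto $\CW$ and $\hat\CW$, and $\delta=\|P-\hat P\|\le1$.

\subsection{From nearly orthonormal weights to redundant frames}

\subsubsection{The matrix space and two nonconvex programs}

Consider a network $f(x)=1^Th(B^Tg(A^Tx))$ on $\R^{m_0}$, with $m_0$ neurons in the first hidden layer and $m_1$ in the second. Its entangled weights are the $m=m_0+m_1$ unit vectors
\[
a_1,\dots,a_{m_0},\qquad v_\ell=\frac{AG_0b_\ell}{\|AG_0b_\ell\|},\quad \ell\in[m_1],
\]
where $a_i$, $b_\ell$ are the columns of $A$, $B$ and $G_0=\operatorname{diag}(g_i'(0))$. A space $\hat\CW$ is obtained by principal component analysis of approximate Hessians, and \cite[Theorem 4]{FKR19} bounds $\|P-\hat P\|_F$, hence also $\delta$. The weights are then sought as leading eigenvectors of local maximizers of
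\begin{equation}\label{eq:M}
\max\|M\|\quad\text{s.t.}\quad M\in\hat\CW\cap\bbS .
\end{equation}
A companion of \eqref{eq:M} is the program behind the subspace power method \cite{KP19,FFKR21},
\begin{equation}\label{eq:u}
\max_{\|u\|=1}\hat\Phi(u),\qquad \hat\Phi(u)=\|\hat P(u\otimes u)\|_F^2 .
\end{equation}
We write $\Phi$ for the same function with $P$ in place of $\hat P$. We call a unit vector $u$ a \emph{second order point} if $\hat\Phi(u)>0$, the spherical gradient of $\hat\Phi$ vanishes at $u$, and the spherical Hessian is negative semidefinite there.

\subsubsection{Frame constants close to one}

In \cite{FKR19} the rank-$1$ matrices of $\CW$ are shown to be multiples of the $W_i$ if $\nu<\lceil m/2\rceil^{-1}$. For $\nu<1/52$, Theorem 13 of that paper separates the local maximizers of \eqref{eq:M} with a simple leading eigenvalue into nearly rank-$1$ ones and spurious ones of small norm. The error bounds there do not vanish with $\delta$. Whether spurious maximizers exist, and whether the proposed iteration converges to nearly rank-$1$ matrices, is left open in \cite[Section 5 (ii)]{FKR19}.

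The strongest later result under a frame condition that we know of is due to Kileel, Klock, and Pereira. It holds for tensors of any order, and for matrices it reads as follows.

\begin{thm}[\cite{KKP21}, Theorem 7]\label{thm:kkp}
Let $\tau=1/6-10\nu$. If $\delta=0$ and $\tau\ge0$, the second order points are exactly the vectors $\pm w_i$. If $\tau>0$ and $0<\delta<\tau/(7+2\tau)$, there are exactly $2m$ second order points with $\hat\Phi\ge(1+7/\tau)\delta$, and each is within distance $\sqrt\delta$ of some $\pm w_i$.
\end{thm}

Since $C_F\ge m/d$, this applies to networks with at most $m_0/60$ neurons in the second layer. Other results rest on different assumptions. For random weights, \cite[Theorem 16]{KKP21} allows $m\gg d$, but only describes points above a positive level of the objective. For generic weights, algebraic methods reach $m$ of order $d^2$ \cite{JLV23}. For incoherent tight frames with $m/d$ up to about $3$, Qu et al.\ \cite{QZL19} show that all local maximizers of the different objective $\sum_i\ip{u}{w_i}^4$ are close to the weights.

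\subsubsection{The threshold}

In its noiseless form our main result is the following.

\begin{thm}\label{thm:exact}
Let $\hat\CW=\CW$. If $C_F<3/2$, the local maximizers of \eqref{eq:M} are exactly the matrices $\pm W_i$, and the second order points of \eqref{eq:u} are exactly the vectors $\pm w_i$. If $C_F=3/2$, every local maximizer of \eqref{eq:M} still has rank one, but it need not be one of the $\pm W_i$.
\end{thm}

The obstruction is the Mercedes-Benz frame, three unit vectors of $\R^2$ at mutual angles $2\pi/3$. It has $C_F=3/2$, and its space $\CW$ contains every symmetric $2\times2$ matrix. For tight frames of entangled weights, Theorem \ref{thm:exact} allows every $m_1<m_0/2$.

Close to the Mercedes-Benz frame the function $\Phi$ is almost constant along an entire curve, so a proof cannot afford any additive loss there. We deal with this through an inequality which bounds the quadratic part of the residual $(\Id-P)(u\otimes u)$ at a weight by its linear part, with constant one (Lemma \ref{lem:key}). It excludes false maximizers from a cap around each weight, whose radius does not shrink as $C_F\to3/2$. A separate estimate excludes them from the rest of the sphere.

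Section \ref{sec:max} proves a stable version of Theorem \ref{thm:exact}, and Section \ref{sec:alg} proves convergence of the iteration. Section \ref{sec:inc} treats incoherent frames above the threshold. Section \ref{sec:sharp} collects the extremal examples.

\section{Stable recovery of individual weights}\label{sec:max}

\begin{thm}\label{thm:main}
There are absolute constants $C_0,c_0>0$ such that the following holds whenever $C_F\le3/2$.
\begin{itemize}
\item[(a)] Every second order point $u$ satisfies either $\hat\Phi(u)\le C_0\delta^2$, or
\[
\hat\Phi(u)\ge1-C_0\delta^2\quad\text{and}\quad\sqrt\omega\,\min_{i,\pm}\|u\pm w_i\|\le C_0\delta .
\]
\item[(b)] Let $\omega>0$ and $\delta\le c_0\sqrt\omega$. Then there are exactly $2m$ second order points $\pm\hat w_1,\dots,\pm\hat w_m$ with $\hat\Phi>C_0\delta^2$. They are nondegenerate local maximizers, and
\[
\|\hat w_i-w_i\|\le \frac{C_0\,\delta}{\sqrt{3-2C_F}},\qquad i\in[m].
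\]
The local maximizers of \eqref{eq:M} with $\|M\|^2>C_0\delta^2$ are exactly the matrices $\pm\hat M_i$, where $\hat M_i$ is the normalization of $\hat P(\hat w_i\otimes\hat w_i)$. The leading eigenvector of $\hat M_i$ is $\hat w_i$.
\end{itemize}
\end{thm}

\begin{rem}
Besides enlarging the range of Theorem \ref{thm:kkp}, this improves the order of the error from $\sqrt\delta$ to $\delta$ and lowers the level of possible spurious points from order $\delta$ to order $\delta^2$. Both orders, and the dependence on $\omega$, are optimal by Proposition \ref{prop:sharp}. Unlike \cite{KKP21}, we do not track numerical constants.
\end{rem}

\subsection{The Gram matrix and the optimality conditions}

Let $K_{ij}=\ip{w_i}{w_j}$, and let $\Gamma_{ij}=K_{ij}^2$ be the Gram matrix of the $W_i$. If $\Gamma$ is invertible, then for every symmetric $X$
\begin{equation}\label{eq:proj}
\|PX\|_F^2=\xi^T\Gamma^{-1}\xi,\qquad\text{where }\xi_i=\ip{X}{W_i}.
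\end{equation}

\begin{lem}\label{lem:gram}
We have $|K_{ij}|\le\nu$ for $i\ne j$, $\sum_{j\ne i}\Gamma_{ij}\le\nu$ for all $i$, and $(1-\nu^2)\Id\preceq\Gamma\preceq(1+\nu)\Id$. In particular, if $C_F\le3/2$, then
\begin{equation}\label{eq:riesz}
\tfrac23\|\xi\|^2\le\xi^T\Gamma^{-1}\xi\le\tfrac43\|\xi\|^2\qquad\text{for all }\xi\in\R^m .
\end{equation}
\end{lem}
\begin{proof}
The matrix $C_F\Id-K$ is positive semidefinite and has diagonal entries $\nu$. This gives $|K_{ij}|\le\nu$. Its entrywise square is $\Gamma-(1-\nu^2)\Id$, which is positive semidefinite by the Schur product theorem. The row sums of $\Gamma$ are at most $C_F$ by the frame inequality at $u=w_i$, and this also bounds $\|\Gamma\|$.
\end{proof}

The next lemma lets us work with \eqref{eq:u} only. It does not require a spectral gap.

\begin{lem}\label{lem:equiv}
Let $M$ be a local maximizer of \eqref{eq:M}, with its sign chosen so that $\lambda:=\|M\|$ is an eigenvalue, and let $u$ be a corresponding unit eigenvector. Then $\hat P(u\otimes u)=\lambda M$, and $u$ is a local maximizer of \eqref{eq:u} with value $\lambda^2$. Conversely, if $u$ is a local maximizer of \eqref{eq:u} and $\lambda:=\hat\Phi(u)^{1/2}>1/\sqrt2$, then $M=\hat P(u\otimes u)/\lambda$ is a local maximizer of \eqref{eq:M} with leading eigenvector $u$.
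\end{lem}
\begin{proof}
We have $u^TXu\le\|X\|$, with equality at $X=M$. So the linear function $X\mapsto u^TXu$ on $\hat\CW\cap\bbS$ is locally maximal at $M$, which gives $\hat P(u\otimes u)=\lambda M$. For $u'$ near $u$, the normalization $M'$ of $\hat P(u'\otimes u')$ is near $M$, and hence $\hat\Phi(u')^{1/2}=u'^TM'u'\le\|M'\|\le\lambda$.

Conversely, stationarity gives $Mu=\lambda u$, see \eqref{eq:opt} below. As $\lambda^2>1/2$, all other eigenvalues of $M$ have smaller modulus. So each $M'\in\hat\CW\cap\bbS$ near $M$ has a leading eigenvector $u'$ near $u$, and $\|M'\|=u'^TM'u'\le\hat\Phi(u')^{1/2}\le\lambda$.
\end{proof}

Let $N=\hat P(u\otimes u)$ and $\phi=\hat\Phi(u)=\|N\|_F^2=u^TNu$. For a unit vector $z\perp u$,
\[
\hat\Phi(u\cos\theta+z\sin\theta)=\phi+4\theta\,z^TNu+2\theta^2\bigl(2\|\hat P(u\odot z)\|_F^2+z^TNz-\phi\bigr)+O(|\theta|^3).
\]
Thus, as in \cite[Proposition 3]{KKP21}, $u$ is a second order point if and only if $\phi>0$ and
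\begin{equation}\label{eq:opt}
Nu=\phi u,\qquad 2\|\hat P(u\odot z)\|_F^2\le z^T(\phi\,\Id-N)z\quad\text{for all }z\perp u .
\end{equation}
Testing the second order condition against a single weight is a standard device \cite{FKR19,KKP21,QZL19}. We need the following precise form.

\begin{lem}\label{lem:test}
Let $u$ be a second order point, $x=\ip{u}{w_i}$, and $s=\ip{N}{W_i}$. Then $s\le\phi$ and
\[
2\bigl(|x|(1-x^2)-\delta\bigr)_+^2\le(\phi-s)(1-s^2/\phi).
\]
In particular, if $\delta=0$ and $t=x^2>0$, then $r=\phi/t$ satisfies
\begin{equation}\label{eq:test}
r\ge1\quad\text{and}\quad2(1-t)^2\le(r-1)(1-t/r).
\end{equation}
\end{lem}
\begin{proof}
Put $z=w_i-xu$ and $Y=\hat P(u\odot z)$. Since $\phi\,\Id-N$ annihilates $u$, \eqref{eq:opt} gives $2\|Y\|_F^2\le\phi-s$. Moreover $\ip{Y}{N}=z^TNu=0$, so
\[
\ip{Y}{W_i}^2=\ip{Y}{W_i-(s/\phi)N}^2\le\|Y\|_F^2\,(1-s^2/\phi).
\]
Finally, $\ip{Y}{W_i}=\ip{u\odot z}{\hat PW_i}$ differs by at most $\delta$ from $\ip{u\odot z}{W_i}=x(1-x^2)$.
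\end{proof}

\subsection{Second order points close to a weight}

Fix a weight $w$. For $y,h\perp w$ define
\[
L(y)=2(\Id-P)(w\odot y),\qquad Q(y,h)=(\Id-P)(y\odot h),\qquad u_y=\frac{w+y}{\sqrt{1+\|y\|^2}} .
\]
Since $w\otimes w\in\CW$, we have $1-\hat\Phi(u_y)=\|R(y)\|_F^2$, where
\begin{equation}\label{eq:R}
R(y)=\frac{L(y)+Q(y,y)+E(y)}{1+\|y\|^2},\qquad E(y)=(P-\hat P)\bigl((w+y)\otimes(w+y)\bigr).
\end{equation}
The linear part $L$ may degenerate as $C_F\to3/2$. The next lemma shows that $Q$ then degenerates at least as fast, direction by direction.

\begin{lem}\label{lem:key}
If $C_F\le3/2$, then for all $y,h\perp w$
\begin{gather}
\|L(y)\|_F^2\ge2\omega\|y\|^2,\qquad\|Q(y,y)\|_F\le\|y\|\,\|L(y)\|_F,\label{eq:key}\\
\|Q(y,h)\|_F\le\|h\|\,\|L(y)\|_F+\|y\|\,\|L(h)\|_F.\label{eq:pol}
\end{gather}
\end{lem}
\begin{proof}
Let $w=w_1$ and $\|y\|=\|h\|=1$. All sums run over indices $j,k\ge2$. Put $\alpha_j=\Gamma_{1j}$ and $\beta_j=\ip{y}{w_j}^2$. By Lemma \ref{lem:gram}, $\alpha_j\le\nu^2\le1/4$ and $\sum\alpha_j\le1/2$. Since $\|2w\odot y\|_F^2=2$, formula \eqref{eq:proj} gives
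\begin{equation}\label{eq:Llow}
\|L(y)\|_F^2\ge2-\frac4{1-\nu^2}\sum_j\alpha_j\beta_j .
\end{equation}
As $\sum\beta_j\le1+\nu$, the right side is at least $2-4\nu^2/(1-\nu)\ge2-4\nu=2\omega$.

For the second inequality consider the matrix
\[
Z=\frac83\sum_j\alpha_jW_j-\frac13W_1\in\CW .
\]
From $2\alpha_j\alpha_k\le\alpha_j^2+\alpha_k^2$ and $\sum_k\Gamma_{jk}\le3/2-\alpha_j$ we get $\|\sum_j\alpha_jW_j\|_F^2\le\sum_j\alpha_j^2(3/2-\alpha_j)$. Therefore
\[
\|Z\|_F^2\le\frac19+\frac{16}9\sum_j\alpha_j^2(5-4\alpha_j)\le\frac19+\frac{16}9\sum_j\alpha_j\le1,
\]
where we used $1-\alpha(5-4\alpha)=(1-\alpha)(1-4\alpha)\ge0$ for $\alpha\le1/4$. Now \eqref{eq:Llow} yields
\[
\|L(y)\|_F^2\ge2-\frac{16}3\sum_j\alpha_j\beta_j=2-2\ip{Z}{y\otimes y}\ge\|y\otimes y-Z\|_F^2\ge\|Q(y,y)\|_F^2 .
\]
Inequality \eqref{eq:pol} follows from $4Q(y,h)=Q(y+h,y+h)-Q(y-h,y-h)$.
\end{proof}

\begin{prop}\label{prop:near}
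Let $C_F\le3/2$. If $u_y$ is a second order point with $\ip{u_y}{w}^2\ge11/16$, then $\|L(y)\|_F\le C_1\delta$, where $C_1\ge4$ is an absolute constant.
\end{prop}
\begin{proof}
We may write $y=Tz$ with $\|z\|=1$, $T>0$, and $T^2\le5/11$. Put
\[
a=\|L(z)\|_F^2,\qquad b=\|Q(z,z)\|_F^2,\qquad e=\ip{L(z)}{Q(z,z)} .
\]
Lemma \ref{lem:key} gives $b\le a$, and this is the only use of the frame condition in the proof. If $\sqrt a\le\delta$ we are done, so let $\sqrt a>\delta$. Along the great circle through $w$ and $u_y$,
\[
\psi(s):=1-\Phi(u_{sz})=\frac{as^2+2es^3+bs^4}{(1+s^2)^2},\qquad\psi'(s)=\frac{2s\,q(s)}{(1+s^2)^3},
\]
with $q(s)=a+(2b-a)s^2+e(3s-s^3)$. We eliminate $e$ by forming
\begin{equation}\label{eq:wr}
\begin{aligned}
(3T-T^3)q'(T)-3(1-T^2)q(T)&=-3a(1-T^2)+(2b-a)(3T^2+T^4)\\
&\le a\,(T^4+6T^2-3)\le-\tfrac8{121}\,a .
\end{aligned}
\end{equation}

Let $\hat\psi(s)=1-\hat\Phi(u_{sz})$. By \eqref{eq:R}, $b\le a$, and $\delta<\sqrt a$, the function $(1+s^2)^2(\hat\psi-\psi)$ is a polynomial of degree at most four with coefficients $O(\delta\sqrt a)$. At a second order point $\hat\psi'(T)=0$ and $\hat\psi''(T)\ge0$. Hence $\psi'(T)=O(\delta\sqrt a)$ and $\psi''(T)\ge-O(\delta\sqrt a)$. Since $T<1$, this implies
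\[
q(T)=O(\delta\sqrt a/T),\qquad Tq'(T)\ge-O(\delta\sqrt a/T).
\]
Inserting these bounds in \eqref{eq:wr} gives $a=O(\delta\sqrt a/T)$, that is, $\|L(y)\|_F=T\sqrt a=O(\delta)$.
\end{proof}

\subsection{Second order points far from all weights}

By \eqref{eq:test}, the value at a second order point is large compared with its correlations with the weights. We now prove an opposite inequality, valid at every point far from the weights. Let
\[
\rho(t)=\frac{5-4t}{3-2t}.
\]

\begin{lem}\label{lem:cover}
Let $C_F\le3/2$, $\|u\|=1$, and $x_i=\ip{u}{w_i}$. Let $I\subset[m]$ and $t\in[0,3/4]$ satisfy $x_i^2\le t$ for all $i\in I$. Put $\xi_i=x_i^2$ for $i\in I$ and $\xi_i=0$ otherwise. Then $\xi^T\Gamma^{-1}\xi\le t\rho(t)$.
\end{lem}
\begin{proof}
All sums run over $I$. Let $p=\sum x_i^4\le3t/2$ and $S=\sum_{i\ne j}K_{ij}^2x_i^2x_j^2$. The spectrum of $\Gamma$ lies in $[3/4,3/2]$, where $1/\lambda\le2-8\lambda/9$. Since $\xi^T\Gamma\xi=p+S$, this gives
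\[
9\,\xi^T\Gamma^{-1}\xi\le10p-8S .
\]
To bound $S$ from below, note that
\begin{equation}\label{eq:cube}
\sum_{i,j}K_{ij}x_i^3x_j^3=\Bigl\|\sum_ix_i^3w_i\Bigr\|^2\ge\Bigl\langle u,\sum_ix_i^3w_i\Bigr\rangle^2=p^2 .
\end{equation}
Let $c=1/(3-2t)\le2/3$. We sum $(K_{ij}x_ix_j-c\,x_i^2x_j^2)^2\ge0$ over $i\neq j$ and use \eqref{eq:cube} to obtain
\[
S\ge(2c-c^2)p^2-\sum_ix_i^4\,(2cx_i^2-c^2x_i^4)\ge(2c-c^2)p^2-(2ct-c^2t^2)p .
\]
Consequently
\[
9\,\xi^T\Gamma^{-1}\xi\le(10+16ct-8c^2t^2)\,p-8(2c-c^2)\,p^2 .
\]
The right side is concave in $p$, and its derivative at $p=3t/2$ equals $6c^2(3-4t)(5-4t)\ge0$. It is therefore at most its value at $p=3t/2$, which is $15t-6ct^2=9t\rho(t)$.
\end{proof}

The two estimates are incompatible outside the caps of Proposition \ref{prop:near}, because
\begin{equation}\label{eq:gap}
2(1-t)^2-(\rho(t)-1)\Bigl(1-\frac t{\rho(t)}\Bigr)=\frac{2(1-t)^2(8t^2-20t+10)}{(3-2t)(5-4t)}>0\quad\text{on }\bigl[0,\tfrac{11}{16}\bigr].
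\end{equation}
Indeed, $8t^2-20t+10$ decreases on this interval to the value $1/32$. In the presence of noise we must apply Lemma \ref{lem:test} to a weight whose correlation is perturbed only by a small relative error.

\begin{prop}\label{prop:far}
Let $C_F\le3/2$. If $u$ is a second order point with $\ip{u}{w_i}^2\le11/16$ for all $i$, then $\hat\Phi(u)=O(\delta^2)$.
\end{prop}
\begin{proof}
Let $\lambda=\hat\Phi(u)^{1/2}>0$. We assume $\delta\le\epsilon^2\lambda$ and derive a contradiction for a small absolute constant $\epsilon>0$. Put $x_i=\ip{u}{w_i}$ and $s_i=\ip{N}{W_i}$. Then $s_i-x_i^2=\ip{(\hat P-P)(u\otimes u)}{W_i}$, so \eqref{eq:proj} and \eqref{eq:riesz} give $\sum_i(s_i-x_i^2)^2\le\frac32\delta^2$. Define
\[
I=\{i:|s_i-x_i^2|\le\epsilon x_i^2\},\qquad t=\max_{i\in I}x_i^2,
\]
with $t=0$ if $I$ is empty. Then $\sum_{i\notin I}x_i^4\le\frac32\epsilon^2\lambda^2$. By Lemma \ref{lem:cover}, \eqref{eq:riesz}, and the triangle inequality for the norm $(\xi^T\Gamma^{-1}\xi)^{1/2}$,
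\[
\lambda\le\delta+\Phi(u)^{1/2}\le\epsilon^2\lambda+\sqrt{t\rho(t)}+\sqrt2\,\epsilon\lambda .
\]
Hence $t>0$ and $r:=\lambda^2/t\le\rho(t)+O(\epsilon)\le2$. In particular $\delta\le\epsilon^2\sqrt{2t}$.

Apply Lemma \ref{lem:test} to an index $i\in I$ with $x_i^2=t$, and divide by $t$. Since $|s_i/t-1|\le\epsilon$, we find
\[
r\ge1-\epsilon\qquad\text{and}\qquad2(1-t)^2\le(r-1)(1-t/r)+O(\epsilon).
\]
The function $r\mapsto(r-1)(1-t/r)$ is increasing and $1$-Lipschitz for $r\ge\sqrt t$. So the left side of \eqref{eq:gap} is at most $O(\epsilon)$. This is impossible for small $\epsilon$, since it has a positive minimum on $[0,11/16]$.
\end{proof}

\subsection{Counting the maximizers: Proof of Theorems \ref{thm:exact} and \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $u$ be a second order point with $\hat\Phi(u)>C_0\delta^2$, where $C_0$ is large. By Propositions \ref{prop:far} and \ref{prop:near}, $u=\pm u_y$ for some weight $w$, with $\|y\|<1$ and $\|L(y)\|_F\le C_1\delta$. Then \eqref{eq:R} and \eqref{eq:key} give $\|R(y)\|_F\le(2C_1+1)\delta$ and $\sqrt\omega\,\|u_y-w\|\le\sqrt\omega\,\|y\|\le C_1\delta$.

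(b) Put $\epsilon=\delta/\sqrt\omega\le c_0$. For a fixed weight $w$ consider the ellipsoid
\[
\mathcal E=\{y\perp w:\|L(y)\|_F\le C_1\delta\},
\]
on which $\|y\|\le C_1\epsilon$. We claim that $\|R\|_F^2$ has a positive definite Hessian on $\mathcal E$. Let $h\perp w$ be normalized by $\|L(h)\|_F=1$, so that $\delta\|h\|\le\epsilon$. For $y\in\mathcal E$, Lemma \ref{lem:key} gives
\[
Q(y,y)=O(\delta),\qquad Q(y,h)=O(\epsilon),\qquad Q(h,h)=O(\|h\|).
\]
For $k=0,1,2$ we also have $\partial_h^kE=O(\delta\|h\|^k)$ and $\partial_h^k(1+\|y\|^2)^{-1}=O(\|h\|^k)$. By the product rule,
\[
R=O(\delta),\qquad\partial_hR=L(h)+O(\epsilon),\qquad\partial_h^2R=O(\|h\|).
\]
Hence $\partial_h^2\|R\|_F^2=2\|\partial_hR\|_F^2+2\ip{R}{\partial_h^2R}=2+O(\epsilon)$, which is positive if $c_0$ is small.

So $\mathcal E$ contains at most one critical point. If $\delta=0$, then $y=0$ is one. If $\delta>0$ and $C_1c_0\le1/4$, then on the boundary of $\mathcal E$
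\[
\|R(y)\|_F\ge C_1\delta\,\frac{1-\|y\|}{1+\|y\|^2}-\delta>\delta\ge\|R(0)\|_F ,
\]
and $\|R\|_F^2$ attains its minimum in the interior. In both cases we obtain a nondegenerate local maximizer $\hat w$ of $\hat\Phi$ with $\hat\Phi(\hat w)\ge1-\delta^2$ and $\|\hat w-w\|\le C_1\epsilon$. For small $c_0$ its value exceeds both $1/2$ and $C_0\delta^2$. The $2m$ points $\pm\hat w_i$ are distinct because $|K_{ij}|\le1/2$, and the proof of (a) shows that there are no others. The statement about \eqref{eq:M} follows from Lemma \ref{lem:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
For $C_F<3/2$ use Theorem \ref{thm:main}(b) with $\delta=0$. For $C_F=3/2$, part (a) and Lemma \ref{lem:equiv} give $\|M\|=1=\|M\|_F$, so $M$ has rank one. The Mercedes-Benz frame proves the last assertion.
\end{proof}

\section{Global convergence of the projected gradient ascent}\label{sec:alg}

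Algorithm 3 of \cite{FKR19} computes $M_{j+1}=F_\gamma(M_j)$, where $\gamma>0$ and
\[
F_\gamma(M)=\frac{V(M)}{\|V(M)\|_F},\qquad V(M)=M+\gamma\hat P\bigl(u_1(M)\otimes u_1(M)\bigr).
\]
It is shown in \cite[Theorem 20]{FKR19} that all cluster points are stationary if $\lambda_1(M_0)>1/\sqrt2$. We consider starting points in
\[
\Sigma=\{M\in\hat\CW\cap\bbS:\lambda_1(M)>3\sqrt\delta\}.
\]
The algorithm chooses the sign of $M_0$ so that $\lambda_1(M_0)=\|M_0\|\ge d^{-1/2}$. Hence $M_0\in\Sigma$ holds automatically if $\delta<1/(9d)$, and in particular for exact data.

\begin{thm}\label{thm:alg}
Let $C_F<3/2$ and $\delta\le c_0\sqrt\omega$, with $c_0$ a sufficiently small absolute constant. For every $\gamma>0$ and almost every $M_0\in\Sigma$, the sequence $(M_j)$ converges to one of $\hat M_1,\dots,\hat M_m$, eventually at a linear rate. Each $\hat M_i$ attracts a nonempty open set. If $\delta=0$, then $\hat M_i=W_i$.
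\end{thm}

We combine the \L ojasiewicz argument of \cite{AMA05} with the center-stable manifold argument of \cite{LPP19}, as was done in \cite{KP19} for the subspace power method. The additional difficulty here is that $F_\gamma$ is discontinuous where $\lambda_1$ is multiple. We show that it expands volume along any orbit approaching such a matrix, which requires the following lemma.

\begin{lem}\label{lem:mult}
Let $C_F\le3/2$ and $M\in\Sigma$. Let $u,z$ be orthonormal eigenvectors for $\lambda=\lambda_1(M)$, and assume $\hat P(u\otimes u)=\lambda M$. Then $\hat P(u\odot z)\ne0$.
\end{lem}
\begin{proof}
Let $N=\lambda M$, $x_i=\ip{u}{w_i}$, $y_i=\ip{z}{w_i}$, and $s_i=w_i^TNw_i$. Then $|s_i-x_i^2|\le\delta$ and $-\delta\le s_i\le\lambda^2$. Write $PN=\sum_i\sigma_iW_i$, so that $\Gamma\sigma=s$. Put $\sigma_\pm=\max\{0,\pm\sigma_1,\dots,\pm\sigma_m\}$. By Lemma \ref{lem:gram},
\[
s_i-\sigma_+/2\le\sigma_i\le s_i+\sigma_-/2 .
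\]
Thus $\sigma_+\le\lambda^2+\sigma_-/2$ and $\sigma_-\le\delta+\sigma_+/2$. It follows that $\sigma_-\le\frac43\delta+\frac23\lambda^2$, and so $\sigma_i\le x_i^2+\frac53\delta+\frac13\lambda^2$.

Suppose that $\hat P(u\odot z)=0$. Then \eqref{eq:riesz} gives $\sum_ix_i^2y_i^2\le\frac34\delta^2\le\delta$, and
\[
\lambda^2=z^TNz\le\delta+\sum_i\sigma_iy_i^2\le\tfrac92\delta+\tfrac12\lambda^2 .
\]
This contradicts $\lambda>3\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
\emph{Step 1: every orbit converges.} Put $\ell_j=\lambda_1(M_j)$ and $D_j=\hat P(u_1(M_j)\otimes u_1(M_j))-\ell_jM_j$, which is orthogonal to $M_j$. The matrix $M_{j+1}$ arises by rotating $M_j$ towards $D_j$ through the angle $\theta_j$ with $\tan\theta_j=\gamma\|D_j\|_F/(1+\gamma\ell_j)$. We have $\ell_j\tan\theta_j\le\|D_j\|_F$ and $1-\cos\theta_j\le\frac12\sin\theta_j\tan\theta_j$. Testing $M_{j+1}$ against $u_1(M_j)$ therefore gives
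\begin{equation}\label{eq:inc}
\ell_{j+1}\ge\ell_j\cos\theta_j+\|D_j\|_F\sin\theta_j\ge\ell_j+\tfrac12\|D_j\|_F\sin\theta_j .
\end{equation}
So the orbit stays in $\Sigma$ and $\ell_j$ increases to a limit $\lambda$.

The function $(M,u)\mapsto u^TMu$ is analytic on the compact product of two spheres, and its gradient at $(M_j,u_1(M_j))$ is $(D_j,0)$. By the \L ojasiewicz gradient inequality there are $c>0$ and $\vartheta\in(0,1)$ with $\|D_j\|_F\ge c(\lambda-\ell_j)^\vartheta$ for large $j$. Together with \eqref{eq:inc} and the concavity of $s\mapsto s^{1-\vartheta}$, this yields
\[
\sin\theta_j\le\frac2{c(1-\vartheta)}\bigl((\lambda-\ell_j)^{1-\vartheta}-(\lambda-\ell_{j+1})^{1-\vartheta}\bigr).
\]
Hence $\sum_j\theta_j<\infty$, the orbit converges to some $M_*\in\Sigma$, and $D_j\to0$.

\emph{Step 2: almost every orbit avoids multiple eigenvalues.} Let $\Omega\subset\Sigma$ be the open set on which $\lambda_1>\lambda_2$. The function $\lambda_1$ is convex and positively homogeneous on $\hat\CW$, so it is differentiable at almost every $M\in\Sigma$. At such a point the subgradient $\hat P(u\otimes u)$ is the same for all leading unit eigenvectors $u$. If there were two orthonormal ones $u,z$, then $\hat P$ would annihilate $u\otimes u-z\otimes z$ and $2u\odot z$. With $x_i,y_i$ as above, \eqref{eq:riesz} would give
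\[
\sum_ix_i^4\le\sum_i\bigl((x_i^2-y_i^2)^2+(2x_iy_i)^2\bigr)\le6\delta^2 ,
\]
and thus $\lambda_1(M)\le\hat\Phi(u)^{1/2}\le(1+\sqrt8)\delta\le3\sqrt\delta$. This is impossible, so $\Sigma\setminus\Omega$ is a null set.

On $\Omega$ the map $F_\gamma$ is smooth, and the Hessian $H=H(M)$ of $\lambda_1$ on $\hat\CW$ is given by
\begin{equation}\label{eq:H}
\ip{X}{HX}=2\sum_{k\ge2}\frac{(u_1^TXu_k)^2}{\lambda_1-\lambda_k}.
\end{equation}
It satisfies $H\succeq0$ and $HM=0$. The derivative of $F_\gamma$ is the map $(\Id+\gamma H)/\|V\|_F$ on $M^\perp$, followed by the orthogonal projection onto $V^\perp$. Here $\|V\|_F\le1+\gamma$, and the projection scales volume by $\ip{M}{V}/\|V\|_F\ge1/(1+\gamma)$. Since $\dim\hat\CW=m$, the Jacobian determinant obeys
\begin{equation}\label{eq:jac}
J(M)\ge(1+\gamma)^{-m}\bigl(1+\gamma\|H(M)\|\bigr).
\end{equation}
In particular, preimages in $\Omega$ of null sets are null, and almost every orbit stays in $\Omega$. We consider only such orbits from now on.

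The map $F_\gamma$ is also injective on $\Omega$. Indeed, for $M\ne M'$ we have
\[
\ip{V(M')}{M}<1+\gamma\lambda_1(M)=\ip{V(M)}{M}.
\]
So $V(M)=sV(M')$ with $s>0$ would imply $s>1$ and, by symmetry, $s<1$.

\emph{Step 3: limits outside $\Omega$.} Suppose that $\lambda_1(M_*)=\lambda_2(M_*)$. Every cluster point $(u,z)$ of $(u_1(M_j),u_2(M_j))$ satisfies the assumptions of Lemma \ref{lem:mult}, because $D_j\to0$. By \eqref{eq:H} we get $\|H(M_j)\|\to\infty$, and by \eqref{eq:jac} we get $J(M_j)\to\infty$. So the orbit eventually enters the Borel set $\mathcal T$ of points whose entire forward orbit lies in $\{M\in\Omega:J(M)>2\}$. Since $F_\gamma(\mathcal T)\subset\mathcal T$ and $F_\gamma$ is injective,
\[
\operatorname{vol}\mathcal T\ge\operatorname{vol}F_\gamma(\mathcal T)\ge2\operatorname{vol}\mathcal T .
\]
Hence $\mathcal T$ and all its preimages are null.

\emph{Step 4: limits in $\Omega$.} Now $M_*$ is a fixed point, $u=u_1(M_*)$ satisfies $N=\hat P(u\otimes u)=\lambda M_*$, and the derivative of $F_\gamma$ at $M_*$ is $(\Id+\gamma H)/(1+\gamma\lambda)$. By \eqref{eq:H},
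\begin{equation}\label{eq:Hnorm}
\frac{\|H\|}{\lambda}=\max_{0\ne z\perp u}\frac{2\|\hat P(u\odot z)\|_F^2}{z^T(\lambda^2\Id-N)z}.
\end{equation}
If $\|H\|>\lambda$, the derivative has an eigenvalue greater than one. By the center-stable manifold theorem \cite[Theorem III.7]{Shu87}, $M_*$ then has a neighborhood such that the points whose orbits never leave it lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such fixed points. So together they attract only a null set.

If $\|H\|\le\lambda$, then \eqref{eq:Hnorm} and \eqref{eq:opt} show that $u$ is a second order point. Its value is $\lambda^2>9\delta\ge C_0\delta^2$, so $M_*=\hat M_i$ for some $i$ by Theorem \ref{thm:main}. Finally, each $\hat M_i$ is a fixed point in $\Omega$, and the nondegeneracy of $\hat w_i$ gives $\|H(\hat M_i)\|<\lambda_1(\hat M_i)$ by \eqref{eq:Hnorm}. Thus $F_\gamma$ is a contraction near $\hat M_i$.
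\end{proof}

\section{Beyond the threshold: incoherent weights}\label{sec:inc}

The experiments in \cite{FKR19} work best for perturbed orthogonal layers. Yet an orthonormal first layer together with one further weight already has $C_F=2$, so no condition on $C_F$ alone can account for this scenario. The tools above apply to it once the coherence $\mu=\max_{i\ne j}|K_{ij}|$ is small.

\begin{thm}\label{thm:inc}
Let $\hat\CW=\CW$, and let the spectrum of $\Gamma$ lie in $[c_r,C_R]$ with $c_r>0$. Put $\kappa=(c_r+C_R-1)/(c_rC_R)$. If
\[
\kappa C_F<3\qquad\text{and}\qquad\mu\le\sqrt{c_r}\,(3-\kappa C_F)/200,
\]
then the second order points are exactly the $\pm w_i$, and the local maximizers of \eqref{eq:M} are exactly the $\pm W_i$.
\end{thm}

The number $3$ also appears in the analysis of the quartic objective in \cite{QZL19}. Here the frame need not be tight, and the maximizers equal the weights exactly.

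\begin{proof}
Since $c_r\le1\le C_R$, we have $\kappa\ge1$ and $C_F<3$. For a unit vector $z$ orthogonal to a weight, the argument for \eqref{eq:Llow} gives
\[
\|L(z)\|_F^2\ge2-12\mu^2/c_r\ge1\ge\|Q(z,z)\|_F^2 .
\]
So the proof of Proposition \ref{prop:near} applies. A second order point $u$ other than the $\pm w_i$ must therefore have $0<t<11/16$, where $x_i=\ip{u}{w_i}$ and $t=\max_ix_i^2$. By \eqref{eq:test},
\begin{equation}\label{eq:low}
\Phi(u)/t\ge1+2(1-t)^2\ge\max\{3-4t,\ 7/6\}.
\end{equation}
Let $\xi_i=x_i^2$ and $p=\|\xi\|^2$. From $\Gamma^{-1}\preceq((c_r+C_R)\Id-\Gamma)/(c_rC_R)$ and $\xi^T\Gamma\xi\ge p$ we get $\Phi(u)\le\kappa p\le\kappa C_Ft$. Hence \eqref{eq:low} gives $4t\ge3-\kappa C_F$.

On the other hand, \eqref{eq:cube} and Cauchy-Schwarz give $p^2\le tp+\mu(\sum_i|x_i|^3)^2\le(t+3\mu)p$. Each column of $\Gamma-\Id$ has norm at most $\sqrt2\mu$, while $\sum_i\xi_i\le3$ and $\|\Gamma^{-1}\xi\|^2\le\Phi(u)/c_r\le1/c_r$. Therefore
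\[
\Phi(u)=p-\ip{\Gamma^{-1}\xi}{(\Gamma-\Id)\xi}\le t+3\mu+3\sqrt2\,\mu/\sqrt{c_r}\le t+8\mu/\sqrt{c_r}.
\]
Now \eqref{eq:low} gives $4t\le192\mu/\sqrt{c_r}<3-\kappa C_F$, a contradiction. The weights are global maximizers, and Lemma \ref{lem:equiv} completes the proof.
\end{proof}

\begin{cor}\label{cor:net}
Let the weights consist of an orthonormal basis $a_1,\dots,a_{m_0}$ of $\R^{m_0}$ and orthonormal vectors $v_1,\dots,v_{m_1}$. Put $\beta=\max_i\sum_\ell\ip{a_i}{v_\ell}^2$. If $\beta<1/3$ and $\mu\le(1-3\beta)/400$, then the conclusion of Theorem \ref{thm:inc} holds for $\hat\CW=\CW$.
\end{cor}
\begin{proof}
The off-diagonal block $(\ip{a_i}{v_\ell}^2)_{i\ell}$ of $\Gamma$ has column sums $1$ and row sums at most $\beta$, so its norm is at most $\sqrt\beta$. Take $c_r=1-\sqrt\beta>1/4$ and $C_R=1+\sqrt\beta$. Then $C_F=2$ and $3-\kappa C_F=(1-3\beta)/(1-\beta)$.
\end{proof}

For example, let $A$ be orthogonal, let $G_0$ be a nonzero multiple of the identity, and let $B$ be a uniformly random matrix with orthonormal columns. Concentration on the sphere gives $\mu\to0$ and $\beta-m_1/m_0\to0$ in probability as $m_0\to\infty$. So the corollary applies with probability tending to one if $\limsup m_1/m_0<1/3$. Its constants require widths far larger than those tested in \cite{FKR19}.

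\section{Optimality of the estimates}\label{sec:sharp}

The following examples complement the Mercedes-Benz frame. They are constructed in the Appendix.

\begin{prop}\label{prop:sharp}
\begin{itemize}
\item[(a)] For all $\omega\in(0,1]$ and $\theta\in(0,\pi/6]$ there are two systems of three weights, both with $3-2C_F=\omega$, whose matrix spaces have distance at most $6\theta\sqrt\omega$. Every weight of one system has distance at least $\theta/2$ from all weights of the other and from their negatives.
\item[(b)] For every $\delta\in(0,1)$ there are orthonormal weights and a space $\hat\CW$ at distance $\delta$ from $\CW$ for which \eqref{eq:M} has a strict local maximizer with $\|M\|=\delta$.
\item[(c)] For every $C>7/4$ there are seven linearly independent weights with $C_F<C$ for which \eqref{eq:M}, with $\hat\CW=\CW$, has a local maximizer that is not global.
\end{itemize}
\end{prop}

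By (a), no procedure that sees only $\hat\CW$ can improve the order $\delta/\sqrt\omega$ of the error, and noise of order $\sqrt\omega$ already forces an error of constant size. Part (b) adapts \cite[Lemma 9]{KKP21}, which concerns \eqref{eq:u}, to the matrix program. Part (c) shows that spurious maximizers do occur for exact data if the frame constant is not restricted.

\section{Open problems}

(i) For exact data, non-global local maximizers are absent for $C_F\le3/2$ and can occur for $C_F$ arbitrarily close to $7/4$. We do not know the smallest frame constant at which they appear.

(ii) By Forster's theorem, recalled in the Appendix, any $m<3d/2$ weights in general position satisfy $C_F<3/2$ after a linear change of the input. A stable way of computing such a change from $\hat\CW$ would extend the whitening of \cite{FVD18} to redundant systems.

(iii) Theorem \ref{thm:alg} gives no bound on the number of iterations, or on the number of restarts needed to collect all weights. We also do not know whether its starting level $3\sqrt\delta$ can be lowered to $O(\delta)$.

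\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) Let $\eta=\sqrt{\omega/3}$, $p(s)=(\cos s,\sin s)$, $w(s)=(\sqrt{1-\eta^2}\,p(s),\eta)\in\R^3$, and $s_k=2\pi k/3$ for $k\in[3]$. Both systems $\{w(s_k)\}$ and $\{w(s_k+\theta)\}$ have the frame operator
\[
\operatorname{diag}\bigl(\tfrac32(1-\eta^2),\ \tfrac32(1-\eta^2),\ 3\eta^2\bigr),
\]
so $3-2C_F=\omega$. The distances in question are at least $2\sqrt{2/3}\,\sin(\theta/2)\ge\theta/2$.

The coefficients $\sigma_k=\frac13+\frac23\cos(2s-2s_k)$ satisfy
\[
\sum_k\sigma_k=1,\qquad\sum_k\sigma_k\,p(s_k)\otimes p(s_k)=p(s)\otimes p(s),\qquad\sum_k\sigma_k\,p(s_k)=p(-2s).
\]
Hence $w(s)\otimes w(s)$ has distance at most $\sqrt2\,\eta\|p(s)-p(-2s)\|$ from the first matrix space. For $s=s_k+\theta$ this is at most $3\sqrt2\,\eta\theta$. By Lemma \ref{lem:gram}, the coefficients of a unit matrix in the second space have $\ell_1$-norm at most $2$. The two spaces have equal dimension, so their distance is at most $6\sqrt2\,\eta\theta\le6\theta\sqrt\omega$.

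(b) Take $m>\delta^{-2}$ and $w_i=e_i\in\R^{m+1}$. Let $\hat\CW$ be spanned by the traceless matrices in $\CW$ and by
\[
M=\sqrt{(1-\delta^2)/m}\,\sum_iW_i+\delta\,e_{m+1}\otimes e_{m+1}.
\]
Then $\|P-\hat P\|=\delta$. For traceless $X\in\CW\cap\bbS$ and all small $\theta$, uniformly in $X$, we have $\|M\cos\theta+X\sin\theta\|=\delta\cos\theta$.

(c) We use two classical facts. First, the quadrics through seven general points of projective $3$-space have exactly eight common zeros, a Cayley octad, see \cite{PSV11}. If the seven points are real, so is the eighth. Second, if any $d$ among $m\ge d$ vectors of $\R^d$ are linearly independent, then an invertible linear map followed by normalization turns them into a tight frame \cite{For02}.

A matrix $u\otimes u$ lies in $\CW$ if and only if every quadric through the weights vanishes at $u$. We thus obtain seven unit vectors of $\R^4\subset\R^7$ with $C_F=7/4$, for which $\Phi=1$ exactly at the $\pm w_i$ and at one more pair $\pm w_8$. By Lemma \ref{lem:gram}, $\Gamma$ is invertible, so $\Phi$ depends continuously on the weights. Perturb them slightly to linearly independent unit vectors of $\R^7$. Since $w_8$ was an isolated global maximizer, the new function $\Phi$ has a local maximizer near $w_8$, with value close to $1$. This value is less than $1$, because for independent weights the rank of $\sum_i\sigma_iW_i$ is the number of nonzero coefficients. Lemma \ref{lem:equiv} gives the required local maximizer of \eqref{eq:M}.
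\end{proof}

\end{document}
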